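# How Low Can the Entropy of a Trained Update Be? Sharp Rate Limits for Convex Losses in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Entropy-adaptive federated learning lets a client search, among all updates with acceptable loss, for one whose entries have a low-entropy histogram. We ask how low that entropy is guaranteed to be. Suppose that the loss is convex and that a Gaussian update in $D$ dimensions is acceptable with probability above $e^{-DR}$. We prove that some acceptable update has entropy at most $R+\ln(1+R)+6$ nats per entry, and at most $(1+o(1))\sqrt{(R/2)\ln(1/R)}$ as $R\to0$. The update is built one entry at a time from an explicit code table, without dithering, rotation, or shared randomness. Both the $\ln R$ term and the low-rate constant are optimal. We then allow an arbitrary fixed decoder and show that the optimal asymptotic rate is exactly $\operatorname{arccosh}(e^R)$. Equivalently, the number of points needed to meet all convex sets of Gaussian measure above $\varepsilon$ is $\exp\{(1+o(1))D\operatorname{arccosh}(\varepsilon^{-1/D})\}$ whenever $D\to\infty$ and $\varepsilon\to0$.**

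## I. Introduction

In federated learning (FL), a client usually trains first and compresses afterwards. Entropy-adaptive FL (EA-FL), proposed by Hamidi and Liang [1], merges these steps. The client minimizes its loss under a bound on the entropy of the histogram of its quantized update, and then entropy codes the result. The experiments in [1] show an improved rate–accuracy trade-off, but the analysis concerns stationary points. It does not say which entropy bounds are compatible with a given loss.

Intuitively, a large set of acceptable updates should contain a compressible one. However, vectors with repeated entries form a set of measure zero, and the client's loss may be oriented arbitrarily relative to the coordinate axes. It is therefore unclear whether size alone guarantees anything. It is also unclear how much is lost by using histogram entropy in place of a more elaborate code.

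We answer both questions for convex losses. We measure the acceptable set by its Gaussian probability $e^{-DR}$, so that a flat loss has a small $R$. Our contributions are the following:

- We show that, for a fixed code table, a rate–loss guarantee for one-dimensional convex losses extends to every convex loss in every dimension, with no degradation per entry.
- We determine the worst-case minimum entropy at both ends of the rate range. Per entry, it is $R+\ln R+O(1)$ for large $R$ and asymptotic to $\sqrt{(R/2)\ln(1/R)}$ for small $R$. The upper bounds use explicit tables and hold for every $D$.
- We prove that the best fixed codebook has asymptotic rate $\operatorname{arccosh}(e^R)$ for every $R>0$. Histogram coding thus loses an additive $\ln R+O(1)$ at high rates and a factor asymptotic to $\frac12\sqrt{\ln(1/R)}$ at low rates.

**Notation.** Vectors are bold, $\boldsymbol\delta[d]$ is the $d$-th entry of $\boldsymbol\delta$, and $[D]=\{1,\dots,D\}$. Rates are in nats. We write $G$ for a standard Gaussian variable, $\varphi$ for its density, $\boldsymbol G$ for a standard Gaussian vector in $\mathbb R^D$, and $\gamma$ for the law of $\boldsymbol G$. Relative entropy is denoted by $\mathrm{KL}$, and $C$ denotes absolute constants. A *code table* is a nonnegative function $P$ on a countable set with $\sum_yP(y)\le1$.

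## II. Related Works

The link between flat minima and short descriptions goes back to [2]. Minimal random coding [3] realizes it by sending an index into a shared random list, whose vectors do not themselves have low histogram entropy. Li and El Gamal obtain an overhead of the form $I+\log(I+1)+O(1)$ using shared randomness [4], and they use dyadic decompositions to describe continuous samples [5].

Sharper results are known for quadratic losses. GPTQ [6] rounds coordinates successively while correcting the remaining ones. WaterSIC [7] comes within 0.255 bit of the optimum at high rate, using side information amortized over the rows of a matrix. A single, non-explicit codebook is within 0.11 bit of optimal for a Gaussian source under all quadratic metrics [8]. Entropy-constrained stochastic quantization under squared error is studied in [9]. Our guarantees cover every convex loss and every location of its minimizer, without side information.

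A set that meets all convex sets of large measure is called a weak $\varepsilon$-net. Bambah and Woods [10] used unions of rectangular lattices for this purpose in fixed dimension, and our high-rate table is related to their construction. For the sphere, nets of size nearly linear in $1/\varepsilon$ are known, with dimension-dependent factors [11]. Matoušek [12] showed that weak $1/50$-nets can require $\Omega(e^{\sqrt{D/2}})$ points, and our converse in Section V follows his idea of cutting net points off a randomly oriented set. These works do not identify the exponent for the Gaussian measure. Our upper bound uses half-space depth, whose connection with random convex hulls is studied in [13], and whose mean under log-concave measures is estimated up to constants in the exponent in [14].

## III. System Model

### A. Local Training Problem

We consider one client in one round. Let $f(\boldsymbol\delta)$ be its objective after the update $\boldsymbol\delta\in\mathbb R^D$ is added to the current model. The server does not know $f$.

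**Assumption 1:** The function $f:\mathbb R^D\to\mathbb R$ is convex and bounded below.

This includes every nonnegative $L$-smooth loss with the proximal term $\frac L2\|\boldsymbol\delta\|^2$ added. Given a target $f_0$, the update received by the server must lie in the *acceptable set* $\mathcal K=\{\boldsymbol\delta:f(\boldsymbol\delta)<f_0\}$. This set is open and convex, and every nonempty open convex set arises in this way. For $R>0$, let
$$\mathfrak K_D(R)=\{\mathcal K\subseteq\mathbb R^D\text{ open and convex}:\ \gamma(\mathcal K)>e^{-DR}\}.$$
Unit variance is only a normalization, since the entropy below is invariant under scaling.

### B. Entropy of a Quantized Update

If the value $a$ occurs $n_a$ times in $\boldsymbol\delta$, define
$$\mathsf H(\boldsymbol\delta)=\sum_a n_a\ln\frac D{n_a}=\min_P\sum_{d\in[D]}\ln\frac1{P(\boldsymbol\delta[d])},\tag{1}$$
where the minimum is over code tables.

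The $q$-bit quantizer of [1] has the levels $\pm u\|\boldsymbol\delta\|_\infty/(2^q-1)$, $u=0,\dots,2^q-1$. It leaves a vector on this grid unchanged, and the EA-FL entropy of such a vector is (1), with signed levels as symbols.

Rounding any $\boldsymbol\delta\in\mathcal K$ to the nearest levels preserves $\|\boldsymbol\delta\|_\infty$ and keeps equal entries equal. It therefore cannot increase (1), and the result stays in $\mathcal K$ for large $q$. Hence, when $q$ is free, $\min_{\mathcal K}\mathsf H$ is exactly the smallest entropy threshold that admits an acceptable quantized update.

We study its worst case,
$$E_D(R)=\frac1D\sup_{\mathcal K\in\mathfrak K_D(R)}\ \min_{\boldsymbol\delta\in\mathcal K}\mathsf H(\boldsymbol\delta).$$

**Remark 1.** *Convexity cannot be dropped. The vectors with pairwise distinct entries form an open set of Gaussian measure one, on which $\mathsf H=D\ln D$.*

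## IV. Minimum Entropy of Trained Updates

### A. Reduction to One Coordinate

Let $\mathcal Y$ be the set of dyadic rationals. For $y\in\mathcal Y$, let $\ell(y)$ be the least integer $k\ge0$ with $2^ky\in\mathbb Z$. We call a cost $c:\mathcal Y\to\mathbb R$ *admissible* if it is bounded below and, for every convex $V:\mathbb R\to\mathbb R$ that is bounded below, some $y\in\mathcal Y$ satisfies
$$V(y)+c(y)\le-\ln\mathbb E\,e^{-V(G)}.$$

**Lemma 1.** *Let $c$ be admissible. For every convex $V:\mathbb R^D\to\mathbb R$ that is bounded below, some $\boldsymbol y\in\mathcal Y^D$ satisfies*
$$V(\boldsymbol y)+\sum_dc(\boldsymbol y[d])\le-\ln\mathbb E\,e^{-V(\boldsymbol G)}.\tag{2}$$
*Moreover, every $\mathcal K\in\mathfrak K_D(R)$ contains some $\boldsymbol y\in\mathcal Y^D$ with $\sum_dc(\boldsymbol y[d])\le DR$.*

*Proof.* We use the method of conditional expectations. For $0\le d\le D$, define
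$$V_d(y_1,\dots,y_d)=-\ln\mathbb E\,e^{-V(y_1,\dots,y_d,\boldsymbol G[d+1],\dots,\boldsymbol G[D])}.$$
Each $V_d$ is finite and bounded below. It is convex because marginals of log-concave functions are log-concave [15]. Also,
$$V_{d-1}(y_1,\dots,y_{d-1})=-\ln\mathbb E\,e^{-V_d(y_1,\dots,y_{d-1},G)}.$$
Given $y_1,\dots,y_{d-1}$, admissibility therefore provides $y_d$ with
$$V_d(y_1,\dots,y_d)+c(y_d)\le V_{d-1}(y_1,\dots,y_{d-1}).$$
Summing over $d$ gives (2).

For the second claim, choose a compact convex $\mathcal K'\subset\mathcal K$ with $\gamma(\mathcal K')\ge e^{-DR}$, and take $V=M\operatorname{dist}(\cdot,\mathcal K')$. The right side of (2) is at most $DR$. This gives the cost bound, and also $M\operatorname{dist}(\boldsymbol y,\mathcal K')\le DR-D\inf c$. For large $M$, the latter forces $\boldsymbol y\in\mathcal K$. □

### B. Achievable Entropy

We use one cost for each regime. The first charges for the magnitude of an entry and for its number of binary digits.

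**Lemma 2.** *Let $\omega(y)=2^{-\ell(y)}\varphi(y)$. The cost $c(y)=-\ln(12\,\omega(y))$ is admissible. For $0<\beta\le1$, the function $P_\beta(y)=\frac{\beta}{2.8}\,\omega(y)^{1+\beta}$ is a code table.*

*Proof.* See Appendix A. □

The second makes zero almost free. For $0<s<1/2$, let
$$P^{(s)}(0)=1-s,\qquad P^{(s)}(y)=s\,4^{-\ell(y)-1}e^{-|y|}\quad(y\ne0).$$
This is a code table, because $\sum_{j\ne0}e^{-|j|2^{-k}}\le2^{k+1}$ for each $k\ge0$.

**Lemma 3.** *There is a function $\eta(s)=(\frac14+o(1))s^2\ln(1/s)$, as $s\to0$, such that $c(y)=-s\ln P^{(s)}(y)-\eta(s)$ is admissible for all sufficiently small $s$.*

*Proof.* See Appendix B. □

**Theorem 1.** *For all $D\ge1$ and $R>0$,*
$$E_D(R)\le R+\ln(1+R)+6.\tag{3}$$
*As $R\to0$, uniformly in $D$,*
$$E_D(R)\le(1+o(1))\sqrt{\tfrac R2\ln\tfrac1R}.\tag{4}$$
*Both bounds hold for the code length under a table that depends only on $R$.*

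*Proof.* Fix $\mathcal K\in\mathfrak K_D(R)$. By Lemmas 1 and 2, some $\boldsymbol y\in\mathcal K$ satisfies
$$\frac1D\sum_d\ln\frac1{P_\beta(\boldsymbol y[d])}\le(1+\beta)(R+\ln12)+\ln\frac{2.8}\beta.$$
Taking $\beta=1/(R+\ln12)$ and using (1) gives (3).

By Lemmas 1 and 3, some $\boldsymbol y\in\mathcal K$ satisfies
$$\frac1D\sum_d\ln\frac1{P^{(s)}(\boldsymbol y[d])}\le\frac{R+\eta(s)}s.$$
For $s=\sqrt{8R/\ln(1/R)}$ we have $\eta(s)=(1+o(1))R$, which gives (4). □

Applying (2) to $V=f/T$ with the same two costs bounds the penalized objective used in EA-FL.

**Corollary 1.** *Under Assumption 1, let $T>0$ and $F_T=-T\ln\mathbb E\,e^{-f(\boldsymbol G)/T}$. Then*
$$\inf_{\boldsymbol\delta}\{f(\boldsymbol\delta)+\lambda\mathsf H(\boldsymbol\delta)\}\le
\begin{cases}F_T+DT\ln(34/\beta),&\lambda=T/(1+\beta),\ 0<\beta\le1,\\ F_T+DT\,\eta(s),&\lambda=sT,\ s\text{ sufficiently small}.\end{cases}$$

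**Remark 2.** *If $f(\boldsymbol\delta)\le f^\star+\frac12(\boldsymbol\delta-\boldsymbol\delta^\star)^{\mathrm T}A(\boldsymbol\delta-\boldsymbol\delta^\star)$ with $A\succeq0$, a Gaussian integral gives $F_T\le f^\star+\frac T2[\|\boldsymbol\delta^\star\|^2+\ln\det(I+A/T)]$. The resulting guarantee does not depend on the eigenvectors of $A$.*

### C. Converse

The next result holds even if the client may choose arbitrary real levels and send its histogram at no cost.

**Theorem 2.** *For $R\ge4$,*
$$\liminf_{D\to\infty}E_D(R)\ge R+\ln R-4.\tag{5}$$
*As $R\to0$,*
$$\liminf_{D\to\infty}E_D(R)\ge(1-o(1))\sqrt{\tfrac R2\ln\tfrac1R}.\tag{6}$$

*Proof.* By (1), deleting entries cannot increase $\mathsf H$. We may therefore leave a bounded number of coordinates unconstrained and assume that $D$ is divisible by any fixed integer.

*1) High rate:* Let $L$ be the largest integer with $\frac{L+1}2\ln2+1.5\le R$. Then $L\ge R$ and $\frac{L+1}2\ln2\ge R-1.85$. For each $k\in[L]$ and each of the $2^k$ open dyadic intervals of length $2^{-k}$ in $(0,1)$, confine $D/(L2^k)$ coordinates to that interval. Since $\varphi>e^{-1.5}$ on $(0,1)$, the resulting box $\mathcal K$ belongs to $\mathfrak K_D(R)$.

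For $\boldsymbol\delta\in\mathcal K$, any $r$ values account for at most the fraction
$$\frac1L\sum_{k\in[L]}\min(1,r2^{-k})$$
of the entries. This is the distribution function of the equal mixture $\pi$ of the uniform laws on $[2],[4],\dots,[2^L]$. The probabilities $\pi(r)$ are nonincreasing, so $\pi$ majorizes the histogram of $\boldsymbol\delta$ and has no larger entropy. Using $\pi(r)\le2/(Lr)$ and $\ln N!\ge N\ln N-N$, we obtain
$$\frac{\mathsf H(\boldsymbol\delta)}D\ge\ln\frac L2+\sum_r\pi(r)\ln r\ge\ln\frac L2+\frac{L+1}2\ln2-1.$$
This proves (5).

*2) Low rate:* Fix $0<\alpha<1/2$, and put $\epsilon=(1-\alpha)\sqrt{2R}$ and $b=\sqrt{2\ln(1/\epsilon)}$. Let $\boldsymbol e\in\{\pm1\}^D$ have zero sum. Define the open convex set $\mathcal K$ by
$$\boldsymbol e^{\mathrm T}\boldsymbol\delta>(1-\alpha)\epsilon D,\qquad\sum_d(|\boldsymbol\delta[d]|-b)_+<\alpha\epsilon D,\qquad\|\boldsymbol\delta\|^2<2D.$$
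We have $\mathbb E(|G+\epsilon|-b)_+\le2\varphi(b-\epsilon)/(b-\epsilon)^2=o(\epsilon)$. For small fixed $R$, the law of large numbers therefore shows that $\boldsymbol G+\epsilon\boldsymbol e\in\mathcal K$ with probability tending to one. Under this shifted law, the log-likelihood ratio with respect to $\gamma$ is $D\epsilon^2/2+o(D)$ in probability. Hence $\gamma(\mathcal K)>e^{-DR}$ for large $D$.

Take $\boldsymbol\delta\in\mathcal K$, and let its most frequent value $a$ have frequency $1-p$. If $p>1/2$, then $\mathsf H(\boldsymbol\delta)\ge D\ln2$. Otherwise $|a|\le2$, and
$$(1-\alpha)\epsilon<\frac1D\sum_d\boldsymbol e[d](\boldsymbol\delta[d]-a)\le p(b+2)+\alpha\epsilon.$$
Thus $p\ge p_0=(1-2\alpha)\epsilon/(b+2)$. Since binary entropy increases on $[0,1/2]$,
$$\frac{\mathsf H(\boldsymbol\delta)}D\ge p_0\ln\frac1{p_0}=\big((1-2\alpha)(1-\alpha)+o(1)\big)\sqrt{\tfrac R2\ln\tfrac1R}.$$
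Letting $\alpha\to0$ proves (6). □

## V. The Optimal Fixed Codebook

We now allow any deterministic decoder fixed before the loss is known. Its possible outputs form a codebook, which must meet every $\mathcal K\in\mathfrak K_D(R)$. Let $N_D(R)$ be the minimum size of such a codebook, and define
$$\Psi(R)=\operatorname{arccosh}(e^R)=R+\ln(1+\tau),\qquad\tau=\sqrt{1-e^{-2R}}.$$

**Theorem 3.** *For $D\ge3$ and $R>0$,*
$$\ln N_D(R)\le D\Psi(R)+C\ln(D+DR).\tag{7}$$
*If also $DR>64$, then*
$$\ln N_D(R)\ge(D-2)\Big(1-\frac8{\sqrt{DR}}\Big)\Psi(R)-\ln(2D).\tag{8}$$
*Consequently, $\ln N_D(R)=(1+o(1))D\Psi(R)$ whenever $D\to\infty$ and $DR\to\infty$, where $R$ may vary with $D$.*

*Proof.* For a compact convex set $\mathcal K$ of positive measure, let $\nu=\gamma(\cdot\mid\mathcal K)$. The *depth* $\rho(\boldsymbol y)$ is the infimum of $\nu(\mathcal H)$ over closed half-spaces $\mathcal H$ containing $\boldsymbol y$. Let $\gamma_\tau$ be the law of $\sqrt\tau\,\boldsymbol G$. We need two lemmas, proved in Appendices C and D.

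**Lemma 4.** *If $\gamma(\mathcal K)\ge e^{-DR}$, then $\int\rho\,d\gamma_\tau\ge\zeta$, where $\zeta=e^{-D\Psi(R)-2}/(D+1)$.*

**Lemma 5.** *Let $D\ge3$ and $R'>0$. Every set of at most $e^{(D-2)\Psi(R')}/(2D)$ points is disjoint from some open convex set of Gaussian measure above $\frac1{16}e^{-DR'-5\sqrt{DR'}}$.*

We also use two published results.

- The $\varepsilon$-net theorem [16]: consider a probability measure, a well-behaved class of sets of VC dimension at most $v$, and $\varepsilon\le1/2$. Some $C(v/\varepsilon)\ln(1/\varepsilon)$ points of the support meet every member of measure at least $\varepsilon$. The measurability condition "well-behaved" holds for half-spaces and polytopes.
- Kupavskii's bound [17]: for $D,k\ge3$, the polytopes in $\mathbb R^D$ with at most $k$ vertices have VC dimension at most $8D^2k\log_2k$.

To prove (7), it suffices to meet every compact convex $\mathcal K$ with $\gamma(\mathcal K)\ge e^{-DR}$. Let $J=\lceil\log_2(2/\zeta)\rceil$ and $\mathcal L_j=\{\rho\ge2^{-j}\}$. Since
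$$\rho\le2^{-J}+\sum_{j\in[J]}2^{1-j}\mathbf 1_{\mathcal L_j},$$
Lemma 4 gives some $j\in[J]$ with $\gamma_\tau(\mathcal L_j)\ge\varepsilon_j$, where $\varepsilon_j=2^j\zeta/(4J)\le1/2$.

By the $\varepsilon$-net theorem, at most $k_j=\lceil CDj2^j\rceil$ points of $\mathcal K$ meet every half-space of $\nu$-measure at least $2^{-j}$. Their convex hull contains $\mathcal L_j$, because a point outside the hull lies in a closed half-space that misses all of them. Thus $\mathcal K$ contains a polytope with at most $k_j$ vertices and $\gamma_\tau$-measure at least $\varepsilon_j$.

Now apply the $\varepsilon$-net theorem to $\gamma_\tau$ and the class of all polytopes with at most $k_j$ vertices. We obtain a set, independent of $\mathcal K$, that meets each such polytope of measure at least $\varepsilon_j$. Its size is at most
$$CD^2k_j\ln k_j\cdot\varepsilon_j^{-1}\ln(1/\varepsilon_j)\le CD^3J^4/\zeta.$$
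The union of these sets over $j\in[J]$ meets every $\mathcal K$. Since $J\le C(D+DR)$, this proves (7).

For (8), apply Lemma 5 with $R'=R(1-8/\sqrt{DR})$. The convex set it provides has measure above $e^{-DR}$. Moreover, $\Psi(R')\ge(R'/R)\Psi(R)$, because $\Psi$ is concave and $\Psi(0)=0$. This gives (8).

Finally, $\Psi(R)\ge\max(R,\sqrt{2R})$, so the logarithmic terms in (7) and (8) are negligible in the stated limit. □

The following table compares the rates per entry as $D\to\infty$. Its first row is the random-coding benchmark, which succeeds with high probability for each fixed loss.

| Scheme | $R\to0$, leading term | $R\to\infty$ |
|---|---|---|
| Gaussian list drawn independently of the loss | $R$ | $R$ |
| Best fixed codebook | $\sqrt{2R}$ | $R+\ln2+o(1)$ |
| Entropy-constrained training | $\sqrt{(R/2)\ln(1/R)}$ | $R+\ln R+O(1)$ |

**Remark 3.** *Serving all convex losses with one codebook costs less than one extra bit per entry relative to the first row, and this constant is sharp. For very flat losses, every fixed decoder obeys a square-root law. Only the additional factor $\frac12\sqrt{\ln(1/R)}$ is due to histogram coding.*

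## VI. Conclusion

For convex losses, the Gaussian measure of the acceptable set guarantees an update of low histogram entropy. We determined this guarantee up to an additive constant at high rates and with its exact leading constant at low rates. We also found the exact asymptotic rate of the best fixed decoder. These results describe the optimum of the local training problem, and they do not assert that gradient descent on the entropy penalty reaches it. The exact behavior of $E_D(R)$ at intermediate $R$ remains open.

## Appendix A: Proof of Lemma 2

Let $p=e^{-V}\varphi/\mathbb E\,e^{-V(G)}$. Admissibility asks for a point $y\in\mathcal Y$ with $p(y)2^{-\ell(y)}\ge1/12$.

Let $M=\max p$, and let $L$ be the length of the closed interval $\{p\ge M/e\}$. Since $-\ln p$ is $1$-strongly convex, $L\le2\sqrt2<3$. By convexity, $\{p\ge Me^{-u}\}$ has length at most $\max(1,u)L$. Therefore
$$1=\int p\le ML\int_0^\infty e^{-u}\max(1,u)\,du=ML(1+1/e).$$
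Let $k\ge0$ be the least integer with $2^{-k}\le L$. Then $2^{-k}\ge L/3$, and the interval contains a multiple $y$ of $2^{-k}$. It follows that
$$p(y)2^{-\ell(y)}\ge\frac{ML}{3e}\ge\frac1{3(e+1)}>\frac1{12}.$$

For the second claim, unimodality gives $\sum_{j\in\mathbb Z}2^{-k}\varphi(j2^{-k})\le1+\varphi(0)<1.4$. Hence
$$\sum_y\omega(y)^{1+\beta}\le1.4\sum_{k\ge0}2^{-k\beta}\le2.8/\beta.\qquad\square$$

## Appendix B: Proof of Lemma 3

Fix $0<\alpha\le1/4$, and put $\Lambda=\ln(1/s)$ and $A=(1+4\alpha)s\Lambda$. Throughout, $s$ is small in terms of $\alpha$ only.

The minimum of $V(y)-s\ln P^{(s)}(y)$ over $\mathcal Y$ is attained, since $V$ is bounded below and $P^{(s)}$ is summable. Add a constant to $V$ so that this minimum is zero. Let $g=-V$ and $\tilde g(x)=g(x)-s|x|$. Both functions are concave, and
$$g(0)\le2s^2,\qquad\tilde g(y)\le s(\Lambda+2+2\ell(y))\quad(y\in\mathcal Y).\tag{9}$$
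We must show that $\ln\mathbb E\,e^{g(G)}\le\eta(s)$. Let $\tilde g$ attain its maximum $m$ at $x^\star$.

*1) The case $m>A$:* Here the peak must be narrow. Let $k=\lfloor\alpha m/(2s)\rfloor-1\ge0$. By (9), at every multiple $y$ of $2^{-k}$,
$$\tilde g(y)\le\frac m{1+4\alpha}+\alpha m\le(1-\alpha)m.$$
Applying concavity at the two multiples adjacent to $x^\star$ gives, for all $x$,
$$\tilde g(x)\le2m-\Gamma m|x-x^\star|,\qquad\Gamma=\alpha2^k.$$
Since $m/s>\Lambda$, we have $\Gamma\ge\frac\alpha4\,2^{\alpha\Lambda/4}\,2^{\alpha m/(4s)}\ge40e^{2m}$.

If $m\ge1/20$, then $\varphi(x)e^{s|x|}\le1$ yields $\mathbb E\,e^{g(G)}\le2e^{2m}/(\Gamma m)\le1$.

If $m<1/20$, then $\mathbb E\,e^{s|G|}\le1+2s\le1+2m$. The event $|G-x^\star|>1/2$ has probability at least $0.6$, and on it $e^{-\Gamma m|G-x^\star|}\le e^{-20m}\le1-10m$. Thus
$$\mathbb E\,e^{g(G)}\le e^{2m}(1+2m-6m)\le1.$$

*2) The case $m\le A$:* Let $\epsilon$ be a supergradient of $g$ at zero. By symmetry, assume $\epsilon\ge0$. Then
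$$\mathbb E\,e^{g(G)}\le e^{2s^2}I(\epsilon),\qquad I(\epsilon)=\mathbb E\,e^{\min(\epsilon G,\ A+s|G|)}.$$
Put $b=\sqrt{2(1-\alpha)\Lambda}$ and $\epsilon_0=A/b+s$. There are three ranges.

- If $\epsilon\le\epsilon_0$, then $I(\epsilon)\le e^{\epsilon_0^2/2}$.
- If $\epsilon_0<\epsilon\le10A$, then $e^{\epsilon x}-e^{A+sx}\ge A/b$ for $x\ge b+1$. Hence
$$I(\epsilon)\le e^{50A^2}-\frac Ab\Pr\{G\ge b+1\}=1+s^{2+o(1)}-s^{2-\alpha+o(1)}\le1.$$
- If $\epsilon>10A$, use the exponent $10AG$ when $G<0$ and $A+sG$ otherwise. Since $s\le A$,
$$I(\epsilon)\le1-10A\varphi(0)+A/2+s\varphi(0)+O(A^2)\le1.$$

In all cases,
$$\ln\mathbb E\,e^{g(G)}\le2s^2+\frac{\epsilon_0^2}2=\Big(\frac{(1+4\alpha)^2}{4(1-\alpha)}+o(1)\Big)s^2\Lambda.$$
The bound is uniform in $V$. Letting $\alpha\to0$ sufficiently slowly with $s$ proves the lemma. □

## Appendix C: Proof of Lemma 4

### A. Depth of a Mean

If a probability measure $\mu\ll\nu$ has mean $\boldsymbol y$, then
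$$-\ln\rho(\boldsymbol y)\le(1+1/D)\big[\mathrm{KL}(\mu\|\nu)+\ln(D+1)\big].\tag{10}$$
This is a form of an inequality of Brazitikos and Chasapis [18], and we include a short proof.

Fix a unit vector $\boldsymbol u$, and let $\psi(\boldsymbol x)=-\ln\nu\{\boldsymbol x':\boldsymbol u^{\mathrm T}\boldsymbol x'\ge\boldsymbol u^{\mathrm T}\boldsymbol x\}$. This function is convex by [15], and under $\nu$ it has the exponential distribution with mean one. For $0<\theta<1$, Jensen's inequality and the variational formula for relative entropy give
$$\theta\psi(\boldsymbol y)\le\theta\int\psi\,d\mu\le\mathrm{KL}(\mu\|\nu)+\ln\frac1{1-\theta}.$$
Taking $\theta=D/(D+1)$ and the supremum over $\boldsymbol u$ proves (10).

### B. Generating Deep Points

The density of $\nu$ with respect to $\gamma$ is log-concave. By the theorems of Brenier and Caffarelli [19], there is a $1$-Lipschitz map $\boldsymbol B$, the gradient of a convex function, such that $\boldsymbol X=\boldsymbol B(\boldsymbol G)$ has law $\nu$. It satisfies the change-of-variables equation almost everywhere [20]:
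$$\gamma(\mathcal K)\,e^{-\|\boldsymbol x\|^2/2}=e^{-\|\boldsymbol B(\boldsymbol x)\|^2/2}\det\nabla\boldsymbol B(\boldsymbol x).$$
Define $v>0$ by $\frac D2\ln v=\mathbb E\ln\det\nabla\boldsymbol B(\boldsymbol G)$. Taking logarithms and expectations gives
$$\mathbb E\|\boldsymbol X\|^2\le D(2R+1+\ln v).\tag{11}$$

Let $t=\tau/(1+\tau)$, so that $\tau/t=1/(1-t)=1+\tau$. Write $\boldsymbol G=\boldsymbol Z+\boldsymbol Z'$, where the summands are independent centered Gaussians with covariances $tI$ and $(1-t)I$. Define
$$\boldsymbol S(\boldsymbol z)=\mathbb E\,\boldsymbol B(\boldsymbol z+\boldsymbol Z'),\qquad\boldsymbol Y=\boldsymbol S(\boldsymbol Z)=\mathbb E[\boldsymbol X\mid\boldsymbol Z].$$
We establish three properties of $\boldsymbol Y$.

First, $\boldsymbol S$ is smooth, and $\nabla\boldsymbol S(\boldsymbol z)=\mathbb E\nabla\boldsymbol B(\boldsymbol z+\boldsymbol Z')$ is symmetric and positive definite. Hence $\boldsymbol S$ is injective. As in transport proofs of the entropy power inequality [21], concavity of $\ln\det$ gives
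$$\mathbb E\ln\det\nabla\boldsymbol S(\boldsymbol Z)\ge\tfrac D2\ln v.\tag{12}$$

Second, conditioning on $\boldsymbol Z$ multiplies the squared norm of the degree-$k$ Hermite component of $\boldsymbol X$ by $t^k$. Thus $\mathbb E\|\boldsymbol Y-\mathbb E\boldsymbol X\|^2\le t\,\mathbb E\|\boldsymbol X-\mathbb E\boldsymbol X\|^2$. The degree-one component shows that
$$\mathbb E\|\boldsymbol X-\mathbb E\boldsymbol X\|^2\ge\|\mathbb E\nabla\boldsymbol B(\boldsymbol G)\|_F^2\ge D\big(\det\mathbb E\nabla\boldsymbol B(\boldsymbol G)\big)^{2/D}\ge Dv.$$
Together with (11), these inequalities yield
$$\mathbb E\|\boldsymbol Y\|^2\le D\Big(2R+1+\ln v-\frac v{1+\tau}\Big).\tag{13}$$

Third, the conditional law of $\boldsymbol X$ given $\boldsymbol Z$ has mean $\boldsymbol Y$. Its expected relative entropy from $\nu$ is $I(\boldsymbol X;\boldsymbol Z)\le I(\boldsymbol G;\boldsymbol Z)=\frac D2\ln(1+\tau)$. By (10),
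$$-\mathbb E\ln\rho(\boldsymbol Y)\le\tfrac D2\ln(1+\tau)+\ln(D+1)+2.\tag{14}$$

### C. Integrating the Depth

Let $p_a$ be the centered Gaussian density with covariance $aI$. Since $\boldsymbol S$ is injective,
$$\int\rho\,d\gamma_\tau\ge\mathbb E\left[\frac{\rho(\boldsymbol Y)\,p_\tau(\boldsymbol Y)\det\nabla\boldsymbol S(\boldsymbol Z)}{p_t(\boldsymbol Z)}\right].$$
Jensen's inequality and (12)–(14) give
$$\begin{aligned}-\ln\int\rho\,d\gamma_\tau&\le-\mathbb E\ln\rho(\boldsymbol Y)+\frac{\mathbb E\|\boldsymbol Y\|^2}{2\tau}+\frac D2\Big(\ln\frac\tau t-1-\ln v\Big)\\&\le D\ln(1+\tau)+\frac{DR}\tau+\frac D{2\tau}\Big[(1-\tau)(1+\ln v)-\frac v{1+\tau}\Big]+\ln(D+1)+2.\end{aligned}$$
The bracket is maximized at $v=1-\tau^2=e^{-2R}$, where it equals $-2R(1-\tau)$. The right side is therefore at most $D\ln(1+\tau)+DR+\ln(D+1)+2=-\ln\zeta$. □

## Appendix D: Proof of Lemma 5

Let $n=D-1$, $h^2=n(1-e^{-2R'})$, and $r^2=ne^{-2R'}$. For a unit vector $\boldsymbol u$, write $\boldsymbol x_\perp$ for the projection of $\boldsymbol x$ onto $\boldsymbol u^\perp$. Consider the half-cylinder
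$$\mathcal K_{\boldsymbol u}=\{\boldsymbol x:\boldsymbol u^{\mathrm T}\boldsymbol x>h,\ \|\boldsymbol x_\perp\|<r\}.$$

We first bound its measure. Let $\mu$ be Gaussian with mean $h\boldsymbol u$, variance one along $\boldsymbol u$, and variance $e^{-2R'}$ in the orthogonal directions. Since $\Pr\{\chi_n^2<n\}\ge1/2$, we have $\mu(\mathcal K_{\boldsymbol u})\ge1/4$. Under $\mu$, the variable $\ln(d\mu/d\gamma)$ has mean $nR'$ and variance $h^2+h^4/(2n)\le3nR'$. By Chebyshev's inequality, it exceeds $nR'+5\sqrt{nR'}$ with probability at most $3/25$. Hence
$$\gamma(\mathcal K_{\boldsymbol u})>\tfrac18e^{-DR'-5\sqrt{DR'}}.\tag{15}$$

Now choose $\boldsymbol u$ uniformly at random. For each given point $\boldsymbol y$ that lies in $\mathcal K_{\boldsymbol u}$, remove the closed half-space $\{\boldsymbol x:\boldsymbol y_\perp^{\mathrm T}\boldsymbol x\ge\|\boldsymbol y_\perp\|^2\}$, which contains $\boldsymbol y$. The remaining set is open, convex, and disjoint from the given points.

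Fix one point $\boldsymbol y\ne\boldsymbol0$, and let $\phi$ be its angle with $\boldsymbol u$. Put $z=h^2/r^2=e^{2R'}-1$ and $t=z\tan^2\phi$. If $\boldsymbol y\in\mathcal K_{\boldsymbol u}$, then $\phi<\pi/2$ and $t\le\|\boldsymbol y_\perp\|^2/r^2<1$.

Under $\gamma(\cdot\mid\mathcal K_{\boldsymbol u})$, the vector $\boldsymbol x_\perp$ is rotationally invariant and has norm below $r$. A uniform unit vector $\boldsymbol U\in\mathbb R^n$ satisfies the cap bound $\Pr\{\boldsymbol U[1]\ge a\}\le(1-a^2)^{(n-1)/2}$ for $0\le a\le1$. The cut for $\boldsymbol y$ therefore removes at most the fraction $(1-t)^{(D-2)/2}$ of the measure of $\mathcal K_{\boldsymbol u}$.

The density of $\phi$ is at most $\frac{D-1}2\sin^{D-2}\phi$, and $\sin^2\phi=t/(t+z)$. By the Cauchy–Schwarz inequality,
$$\frac{t+z}{t(1-t)}=\frac zt+\frac{1+z}{1-t}\ge\big(\sqrt z+\sqrt{1+z}\big)^2=e^{2\Psi(R')}.$$
Integrating over $\phi\in(0,\pi/2)$, we find that the expected fraction removed by this cut is at most $De^{-(D-2)\Psi(R')}$.

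All cuts together thus remove at most half of the measure in expectation. For some $\boldsymbol u$, at least half remains, and (15) completes the proof. □

## References

[1] S. M. Hamidi and B. Liang, "Entropy-adaptive federated learning with efficient bit allocation over wireless channels."

[2] G. E. Hinton and D. van Camp, "Keeping the neural networks simple by minimizing the description length of the weights," in *Proc. COLT*, 1993.

[3] M. Havasi, R. Peharz, and J. M. Hernández-Lobato, "Minimal random code learning: Getting bits back from compressed model parameters," in *Proc. ICLR*, 2019.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] C. T. Li and A. El Gamal, "A universal coding scheme for remote generation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

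[6] E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh, "GPTQ: Accurate post-training quantization for generative pre-trained transformers," in *Proc. ICLR*, 2023.

[7] E. Lifar, S. Savkin, O. Ordentlich, and Y. Polyanskiy, "WaterSIC: Information-theoretically (near) optimal linear layer quantization," preprint, 2026.

[8] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[9] R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, and S. Vargaftik, "Entropy-constrained adaptive stochastic quantization," arXiv:2608.18147, 2026.

[10] R. P. Bambah and A. C. Woods, "On a problem of Danzer," *Pacific J. Math.*, vol. 37, 1971.

[11] J. Matoušek and U. Wagner, "New constructions of weak epsilon-nets," in *Proc. SoCG*, 2003.

[12] J. Matoušek, "A lower bound for weak ε-nets in high dimension," *Discrete Comput. Geom.*, vol. 28, 2002.

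[13] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields*, vol. 185, 2023.

[14] S. Brazitikos, A. Giannopoulos, and M. Pafis, "Half-space depth of log-concave probability measures," *Probab. Theory Related Fields*, vol. 188, 2024.

[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[17] A. Kupavskii, "The VC-dimension of k-vertex d-polytopes," *Combinatorica*, vol. 40, 2020.

[18] S. Brazitikos and G. Chasapis, "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," preprint, 2024.

[19] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

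[20] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[21] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, 2017.
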